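# Completeness and Approximation with Density Correlations: Body Order Linear in the Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many rotation-invariant models of three-dimensional data expand a density in spherical harmonics up to degree $L$, then form invariant products of $\nu$ coefficients. At low order $\nu$, these correlations confuse inputs that the expansion itself distinguishes. We show that the smallest order at which this never happens is $\Theta(L)$, for arbitrary densities and any number of channels. Classical tools give $O(L^3)$. We then determine how well models of order $\nu$ approximate Lipschitz invariant functions of a density: the worst-case error is $\Theta(\nu^{-1/3})$ with a linear readout and $\Theta(\nu^{-1})$ with a non-linear one. It also follows that recovering a signal of resolution $L$ from randomly rotated copies at noise level $\sigma$ takes $\sigma^{\Theta(L)}$ samples in the worst case.

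## 1 Introduction

Learning from atomic environments, point clouds or spherical images calls for features that are invariant to rotations. A common construction pools the input against spherical harmonics of degree at most $L$, multiplies $\nu$ of the resulting coefficients, and averages over rotations. It underlies the SOAP kernel (Bartók et al., 2013), moment tensor potentials (Shapeev, 2016), the atomic cluster expansion (Drautz, 2019; Dusson et al., 2022) and Clebsch–Gordan networks (Kondor et al., 2018). We call $L$ the *resolution* and $\nu$ the *order*. Counting the central atom, the body order is $\nu+1$.

Both parameters limit what can be learned. The effect of finite resolution is described by classical approximation theory, but the effect of finite order is less well understood. Pozdnyakov et al. (2020) found distinct environments with the same correlations of order three, and Domina & Ceriotti (2026) reached order seven. No readout can assign different predictions to such inputs. As Nigam et al. (2024) point out, a guarantee that holds only in the limit of infinite depth makes it hard to balance depth against resolution.

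We therefore ask which order retains *all* the invariant information available at resolution $L$. For rotations of the plane, it is linear in $L$ (Bandeira et al., 2020). In three dimensions, the best upper bound we know of is cubic. This paper closes the gap up to a constant factor:

- We prove that order $\Theta(L)$ is necessary and sufficient, for both $SO(3)$ and $O(3)$. The input need not be generic, and it may have any number of points, real weights and channels.
- We obtain sharp approximation rates in terms of the order. Accuracy $\varepsilon$ on Lipschitz invariant targets takes order $\Theta(\varepsilon^{-3})$ with a linear readout, and $\Theta(\varepsilon^{-1})$ with a non-linear one.
- We show that the worst-case noise exponent of orbit recovery under three-dimensional rotations is $\Theta(L)$.

**Related work.** Order three suffices in various settings under non-degeneracy assumptions (Kakarala, 2012; Bandeira et al., 2023), whereas we treat all inputs. Nigam et al. (2024) obtain complete descriptors by inserting a non-linearity before the sum over neighbors, which leaves the class of correlations. Pebody et al. (2003) reconstruct finite planar sets from correlations of bounded order, using integer weights and infinite resolution. Domina & Ceriotti (2026) give degenerate pairs for every order at finite angular resolution. By our result, once the order exceeds a constant times $L$, any such degeneracy is due to the truncation alone.

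In invariant theory, Jordan's bound for binary forms gives order $O(L^6)$ (see Weyman, 1993), and Derksen (2001) gives polynomial bounds for general groups. The cubic bound holds because an orbit has degree at most $8L^3$, and is thus cut out by equations of that degree (Heintz, 1983). Elmer & Kohls (2012) obtain separating invariants of linear degree for a different group, the additive group. Our proof relies on the Hilbert function estimates of Chardin (1989) and Chardin & Philippon (1999). It descends through varieties containing a given one, as is common in the polynomial method (e.g., Walsh, 2020). The new steps are to lift these varieties to invariant ones with no dependence on the ambient dimension, and to bound their degrees from below.

## 2 Density Correlations

This section defines the features that we study. Throughout, $K$ is $SO(3)$ or $O(3)$, with Haar probability measure $dg$.

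**Pooling.** A *feature space of resolution $L$* is a finite-dimensional real orthogonal representation $V$ of $K$ whose irreducible components under $SO(3)$ are spaces of spherical harmonics of degree $\ell\le L$. Multiplicities are arbitrary. For instance, a measure $\rho$ on the unit ball $B\subset\mathbb R^3$ may be represented by the coefficients $\int R_a(|x|)Y_{\ell m}(x/|x|)\,d\rho$ with $\ell\le L$, for any finite family of radial functions $R_a$. Another example is the vector of moments
$$A_L(\rho)=\Big(\int x^{\otimes j}\,d\rho(x)\Big)_{0\le j\le L}.$$

**Products and averaging.** The correlation of order $k$ of $v\in V$ is
$$M_k(v)=\int_K (gv)^{\otimes k}\,dg .$$
We write $v\equiv_\nu w$ if $M_k(v)=M_k(w)$ for all $k\le\nu$. Equivalently, every $K$-invariant polynomial of degree at most $\nu$ takes the same value at $v$ and $w$. These polynomials form the reproducing kernel Hilbert space of the SOAP-type kernel $\int_K(1+\langle v,gw\rangle)^\nu dg$. When $v$ is a pooled point cloud, they are sums of interactions among at most $\nu$ points.

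**Completeness.** We let $\nu_K(L)$ be the least $\nu$ such that, in every feature space of resolution $L$, the relation $v\equiv_\nu w$ implies $w\in Kv$.

## 3 Completeness at Finite Resolution

We now state our main result and its ingredients. All proofs are in Appendix B.

**Theorem 1 (Complete order).** *For $K\in\{SO(3),O(3)\}$ and every $L\ge2$,*
$$2L-1\le \nu_K(L)\le 10^8L .$$

We have not optimized the constant.

### 3.1 The Lower Bound

The lower bound places the planar example of Bandeira et al. (2020) on the equator.

**Proposition 2 (Degenerate pair).** *For $L\ge 2$, there are probability measures $\rho,\rho'$ on $B$ such that $A_L(\rho)\equiv_{2L-2}A_L(\rho')$ for both groups, but $A_L(\rho')\notin O(3)A_L(\rho)$.*

### 3.2 The Upper Bound

**From invariants to equations.** Take $K=SO(3)$, and let $G=SO_3(\mathbb C)\cong PGL_2(\mathbb C)$ act on the complexification $V_{\mathbb C}$. The orbit $X=Gv$ of a real vector is a closed irreducible variety, in which $Kv$ is Zariski dense. A polynomial $P$ vanishes on $X$ exactly when the invariant $\int_K|P(gv)|^2dg$ is zero. Correlations of order $2m$ thus determine the space $I_m(X)$ of polynomials of degree at most $m$ that vanish on $X$. Our task is to show that equations of degree $O(L)$ distinguish any two orbits.

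In the rest of this section, we assume that $v$ has a non-zero component of degree exactly $L\ge1$. We write $n=\dim X$ and $\delta=\deg X$. Since $SO(3)$ has no two-dimensional subgroup, $n\in\{2,3\}$.

**Invariant varieties around an orbit.** The equations of low degree may cut out a variety larger than $X$. The next result says that such a variety has large degree if it is invariant.

**Proposition 3 (Degrees of invariant varieties).** *Let $Z\subset V_{\mathbb C}$ be an irreducible $G$-invariant variety containing $X$, of dimension $e$ with $n<e\le 2n-1$. Then*
$$\delta\le(4L)^{e-n}\deg Z .$$

The main case is $n=3$ and $e=4$, where $Z$ is a one-parameter family of orbits. We follow this family to infinity. The invariants can grow slowly along it only if the limiting direction has a cyclic symmetry of large order, and this order is at most $2L$.

**Descent.** For large $m$, polynomials of degree $m$ span about $\deg Z\cdot m^e/e!$ functions on $Z$, and about $\delta m^n/n!$ on $X$. Proposition 3 therefore suggests that some equation of $X$ of degree $O(L)$ fails on $Z$. However, the estimates behind this count lose a factor equal to the ambient dimension, which is at least $2L+1$. We avoid this loss by working in projections of bounded dimension.

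Fix coordinates on $V_{\mathbb C}$ and a countable algebraically closed field $\Bbbk\subset\mathbb C$ over which $X$ is defined. A tuple $\pi$ of $N$ linear forms on $V_{\mathbb C}$ is *generic* if its coefficients are algebraically independent over $\Bbbk$. For $N\ge6$, let $W_D(\pi)\subset\mathbb C^N$ be the zero set of $I_D(\pi X)$, and set
$$e(N,D)=\max\{\dim Y:\ Y\text{ is an irreducible component of }W_D(\pi),\ Y\supset\pi X\}.$$
Any two generic $N$-tuples are conjugate under an automorphism of $\mathbb C$ fixing $\Bbbk$, so this number does not depend on $\pi$.

**Proposition 4 (Descent).** *Let $N\ge6$ and $D\ge10L$. Then $n\le e(N,D)\le 2n-1$, and $e(N,D)$ is non-increasing in both arguments. If $e(N,D)>n$, then*
$$e(2N,10ND)<e(N,D).$$

After two applications, $\pi X$ is an irreducible component of the zero set of its equations of degree $O(L)$, in dimension $24$. One more dimension count then gives Theorem 1.

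**Depth.** A network with $t$ quadratic tensor-product layers computes polynomials of degree at most $2^t$. If intermediate features are not truncated, it can compute all invariants of that degree. Hence $\log_2L+O(1)$ such layers are necessary and sufficient for completeness.

## 4 Approximation and Learning Properties

In this section, we use Theorem 1 to quantify what models of a given order can learn.

**Approximation setting.** Let $\mathcal P$ be the set of probability measures on $B$, with the pseudo-metric
$$d(\rho,\rho')=\min_{g\in O(3)}\mathsf W_1(\rho,g\rho'),$$
where $\mathsf W_1$ is the Wasserstein distance. A *linear model of order $\nu$* is a function $\rho\mapsto\int u\,d\rho^{\otimes\nu}$, with $u:B^\nu\to\mathbb R$ continuous and $O(3)$-invariant. A *non-linear model of order $\nu$* is a continuous function of finitely many linear models of order $\nu$. Neither class has a limit on resolution. We define
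$$\mathcal E_{\rm lin}(\nu)=\sup_F\ \inf_{\hat F}\ \sup_{\rho\in\mathcal P}|F(\rho)-\hat F(\rho)|,$$
where $F$ is $1$-Lipschitz for $d$ and $\hat F$ is a linear model of order $\nu$. We define $\mathcal E_{\rm nl}(\nu)$ in the same way with non-linear models.

**Theorem 5 (Approximation rates).** *Up to absolute constant factors,*
$$\mathcal E_{\rm lin}(\nu)\asymp\nu^{-1/3}\qquad\text{and}\qquad\mathcal E_{\rm nl}(\nu)\asymp\nu^{-1}.$$

The linear rate is attained by evaluating the target on $\nu$ points sampled from the input and averaging. A non-linear readout does better because it can recover, up to an orthogonal transformation, all moments of degree up to a constant times $\nu$. Uniform measures on finite sets are dense in $\mathcal P$, so the same rates hold for unweighted point clouds of unbounded size.

**Learning from rotated copies.** In orbit recovery (Bandeira et al., 2023), we observe independent vectors $y_i=g_iv+\sigma\xi_i$. Here $g_i$ is uniform on $K$, $\xi_i$ is standard Gaussian, $\|v\|\le1$ and $\sigma\ge1$. An estimator is *$\varepsilon$-accurate* if, for every such $v$, it satisfies $\min_g\|\hat v-gv\|\le\varepsilon$ with probability at least $0.9$.

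**Corollary 6 (Sample complexity).** *Let $L\ge2$. For every feature space $V$ of resolution $L$ and every $\varepsilon>0$, there is an $\varepsilon$-accurate estimator that uses $C_{V,\varepsilon}\,\sigma^{2\cdot10^8L}$ samples. For some such $V$ and $\varepsilon$, every $\varepsilon$-accurate estimator needs $c_L\,\sigma^{4L-2}$ samples, where $c_L>0$.*

## 5 Discussion and Concluding Remarks

In three dimensions, order and resolution should grow in proportion: a linear order is necessary in the worst case, and it recovers everything that the truncated density contains. Our results concern growth rates. The constant in Theorem 1 is far too large to guide a choice of hyperparameters, and the cubic bound is smaller at the resolutions used in practice. We also give no quantitative bound on the conditioning of the features or on the size of the readout. These questions remain open, as does the growth rate for rotations in higher dimensions.

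## Appendix A: Further Background

### A.1 Varieties and Invariants

Varieties are Zariski closed subsets of complex affine space. The Hilbert function $h_Y(m)$ is the dimension of the space of polynomials of degree at most $m$, restricted to $Y$. We use the following standard facts, in which $Y$ is irreducible of dimension $e$.

**(F1) Bézout's inequality** (Heintz, 1983). If $P$ has degree $m$ and does not vanish identically on $Y$, the degrees of the components of $Y\cap\{P=0\}$ sum to at most $m\deg Y$. The intersection of $Y$ with an affine subspace has at most $\deg Y$ isolated points.

**(F2) Minimal degree** (Harris, 1992). If the affine span of $Y$ has dimension $r$, then $\deg Y\ge r-e+1$.

**(F3) Generic projections** (Harris, 1992). Let $Y$ and another variety $Y'$ be defined over a subfield of $\mathbb C$. Let $\pi$ be a linear map to $\mathbb C^N$ whose coefficients are algebraically independent over that subfield. If $N\le e$, then $\pi Y$ is dense in $\mathbb C^N$. If $N>e$, then $\pi$ maps $Y$ birationally onto a closed variety of the same degree, and $\pi Y'\subset\pi Y$ implies $Y'\subset Y$.

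**(F4) Upper bound on Hilbert functions** (Chardin, 1989). For all $m$, we have $h_Y(m)\le\deg Y\binom{m+e}{e}$.

**(F5) Quotients** (Derksen & Kemper, 2015). The algebra $\mathbb C[V_{\mathbb C}]^G$ has homogeneous generators $f_1,\dots,f_s$, of degrees $m_1,\dots,m_s\ge1$. The map $f=(f_1,\dots,f_s)$ has closed image. Each non-empty fiber contains exactly one closed orbit, which lies in the closure of every orbit of the fiber. The $G$-orbits of real vectors are closed (Birkes, 1971), and invariant polynomials separate the $SO(3)$-orbits of $V$.

### A.2 A Lower Bound on Hilbert Functions

The first part of the next lemma is a form of the bound of Chardin & Philippon (1999). We include a proof of the version that we need.

**Lemma 7.** *Let $W\subset\mathbb C^N$ be the zero set of polynomials of degree at most $D$, where $D\ge1$. Let $e\le5$ and $m\ge8ND$.*

*(a) If $Y$ is a non-empty union of $e$-dimensional irreducible components of $W$, then $h_Y(m)>\frac12\deg Y\binom{m+e}{e}$.*

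*(b) If two $e$-dimensional irreducible components $Y,Y'$ of $W$ satisfy $I_m(Y)=I_m(Y')$, then $Y=Y'$.*

*Proof.* (a) Choose a general linear map $t:\mathbb C^N\to\mathbb C^e$ and a general $\tau\in\mathbb C^e$. The set $\Gamma=Y\cap t^{-1}(\tau)$ has $\deg Y$ points. Near each of them, $W$ coincides with $Y$, and $t|_Y$ is a local biholomorphism.

Let $q_1,\dots,q_N$ consist of the $e$ polynomials $t_i-\tau_i$ and of $N-e$ general linear combinations of the equations of $W$. Every $\gamma\in\Gamma$ is an isolated common zero of the $q_i$. Write
$$q_i(y)-q_i(x)=\sum_j a_{ij}(x,y)(y_j-x_j),\qquad \deg a_{ij}\le D-1,$$
and let $\Delta=\det(a_{ij})$. Using the local residue (Griffiths & Harris, 1978, Chapter 5), define
$$b_\gamma(x)=\operatorname{Res}_{y=\gamma}\frac{\Delta(x,y)\,dy}{q_1(y)\cdots q_N(y)} .$$
This is a polynomial of degree at most $ND$. The transformation law for residues gives $b_\gamma(\gamma)=1$.

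If $\gamma'\in\Gamma\setminus\{\gamma\}$, Cramer's rule puts each $(y_j-\gamma'_j)\Delta(\gamma',y)$ in the ideal generated by the $q_i(y)$. Some $y_j-\gamma_j'$ is invertible near $\gamma$, so $\Delta(\gamma',y)$ lies in this ideal locally. Hence $b_\gamma(\gamma')=0$.

By continuity, the $b_\gamma$ are linearly independent on every fiber of $t|_Y$ near $\Gamma$. A relation $\sum_\gamma p_\gamma(t)b_\gamma=0$ on $Y$ thus forces the polynomials $p_\gamma$ to vanish near $\tau$, hence identically. It follows that
$$h_Y(m)\ge\deg Y\binom{m-ND+e}{e}\ge\Big(\frac78\Big)^{e}\deg Y\binom{m+e}{e},$$
and $(7/8)^5>1/2$.

(b) The assumption gives $h_Y(m)=h_{Y'}(m)=h_{Y\cup Y'}(m)$. If $Y\ne Y'$, part (a) shows that this number exceeds $\min(\deg Y,\deg Y')\binom{m+e}e$, contrary to (F4). ∎

## Appendix B: Proofs

In Sections B.1 and B.2, the symbols $v,X,n,\delta$ are as in Section 3.2. We first record that
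$$\delta\le8L^3\ \text{ if }n=3,\qquad\qquad \delta\le2L^2\ \text{ if }n=2. \tag{1}$$
If $n=3$, view $G$ as an open subset of $\mathbb P^3$. The map $g\mapsto gv$ has finite fibers, and its coordinates are forms of degree $2L$ divided by $(\det g)^L$. If $n=2$, then $v$ is fixed by the rotations about some axis. The orbit is then the image of the quadric $\{x\cdot x=1\}\subset\mathbb C^3$ under a map with finite fibers, given by polynomials of degree at most $L$. In both cases, (1) follows by pulling back a general linear section and applying Bézout's inequality.

### B.1 Proof of Proposition 3 (degrees of invariant varieties)

We need a bound on cyclic symmetries. Similar divisibility arguments are classical for binary forms (see Brouwer et al., 2015).

**Lemma 8.** *Let $p\in V_{\mathbb C}$ satisfy $f(p)\ne0$. If a positive integer $b$ divides $m_i$ whenever $f_i(p)\ne0$, then $b\le2L$.*

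*Proof.* By (F5), we may assume that $Gp$ is closed. Let $\zeta$ be a primitive $b$-th root of unity. Then $f(\zeta p)=f(p)$ and the orbit of $\zeta p$ is closed, so $\zeta p=gp$ for some $g\in G$.

The same identity holds for the semisimple part of $g$, which is an element $\lambda$ of a maximal torus $\mathbb C^*$. This torus acts with weights in $\{-L,\dots,L\}$, and $\lambda^\mu=\zeta$ for every weight $\mu$ that occurs in $p$.

These weights cannot all be positive or all be negative, since then $0\in\overline{Gp}$ and $f(p)=0$. If weight $0$ occurs, then $b=1$. Otherwise there are weights $\mu>0>\mu'$, and $\zeta^{\mu}=\lambda^{\mu\mu'}=\zeta^{\mu'}$. Thus $b$ divides $\mu-\mu'\le2L$. ∎

*Proof of Proposition 3.* Project onto an irreducible summand of degree $L$ in which $v$ is non-zero. The affine span of the projected orbit is invariant and contains the mean $0$, so it is the whole summand. Hence (F2) gives $\deg Z\ge\max(1,2L+2-e)$. Together with (1), this settles two cases:

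- If $(n,e)=(2,3)$, then $\deg Z\ge L$, so $\delta\le2L\deg Z$.
- If $(n,e)=(3,5)$, then $\deg Z\ge L/2$, so $\delta\le16L^2\deg Z$.

It remains to treat $(n,e)=(3,4)$.

*Step 1: most orbits in $Z$ have degree at least $\delta$.* Choose an affine subspace $\Lambda$ of codimension $3$ that meets $X$ transversally in $\delta$ points. Let $Z^\circ$ be the set of $z\in Z$ for which there are $g_1,\dots,g_\delta\in G$ such that the $g_jz$ are distinct points of $\Lambda$, and $g\mapsto gz$ is transverse to $\Lambda$ at each $g_j$.

This set is constructible. By the implicit function theorem, it contains a Euclidean neighborhood of $v$ in $Z$, so it is Zariski dense in $Z$. For $z\in Z^\circ$, the variety $\overline{Gz}$ has dimension $3$, and its degree is at least $\delta$ by (F1).

*Step 2: the quotient is a curve.* The fiber of $f$ through $v$ equals $X$. Indeed, any other orbit in it would contain $X$ in its boundary and have dimension greater than $3=\dim G$. So $f$ is not constant on $Z$. By Step 1, the general fibers of $f|_Z$ have dimension at least $3$. Therefore $C=\overline{f(Z)}$ is an irreducible curve, and $f(Z^\circ)$ is cofinite in $C$.

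*Step 3: some invariant has large degree on $C$.* View the $f_i$ as rational functions on the smooth projective model of $C$. Choose a point where one of them has a pole, with local parameter $t$. Write, in lowest terms,
$$\frac ab=\max_i\frac{-\operatorname{ord}_tf_i}{m_i}>0 .$$
Substitute $t=u^b$. By homogeneity, the point $\big(u^{am_i}f_i(u^b)\big)_{i}$ lies in the image of $f$ for small $u\ne0$. As $u\to0$, it converges to a non-zero limit. The image of $f$ is closed, so this limit is $f(p)$ for some $p$.

We have $f_i(p)\ne0$ exactly when $-\operatorname{ord}_tf_i=am_i/b$, in which case $b$ divides $m_i$. Lemma 8 gives $b\le2L$. Fix such an index $i$. The degree $q$ of $f_i$ as a rational function on $C$ is at least the order of its pole, so
$$q\ge am_i/b\ge m_i/(2L).$$

*Step 4: counting orbits in a level set.* For general $c\in\mathbb C$, there are $q$ distinct points of $f(Z^\circ)$ with $i$-th coordinate $c$. They give $q$ distinct orbit closures in $Z\cap\{f_i=c\}$. Each has dimension $3$, so it is a component of this intersection, and each has degree at least $\delta$. By (F1), $q\delta\le m_i\deg Z$. Hence $\delta\le2L\deg Z$. ∎

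### B.2 Proof of Proposition 4 (descent)

**Lemma 9.** *Let $D\ge10L$, let $\pi$ be generic, and let $\pi'$ be a sub-tuple of at least six forms. Every irreducible component of $W_D(\pi)$ has dimension at most $2n-1$, and the coordinate projection maps it birationally onto a subvariety of $W_D(\pi')$.*

*Proof.* The ratio $\binom{D+2n}{2n}/\binom{D+n}{n}$ exceeds $D^3/120$ if $n=3$, and $D^2/12$ if $n=2$. By (1), it exceeds $\delta$. So by (F4), any $2n$ linear forms satisfy a non-trivial polynomial relation of degree at most $D$ on $X$.

Let $T$ be a square matrix whose entries are algebraically independent over $\Bbbk(\pi)$. Then $T\pi$ is generic and $W_D(T\pi)=TW_D(\pi)$. Any set of rows of $T$ is a generic projection for the components of $W_D(\pi)$, in the sense of (F3).

The first $2n$ coordinates satisfy a non-trivial relation on $W_D(T\pi)$, so no component has dimension $2n$ or more. The projection onto any six or more coordinates is then birational on each component, with closed image. These conclusions pass from $T\pi$ to $\pi$, because generic tuples are conjugate. Finally, the image lies in $W_D(\pi')$, since every equation of $\pi'X$ is an equation of $\pi X$. ∎

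*Proof of Proposition 4.* The lower bound $n$ and the monotonicity in $D$ are immediate. The upper bound and the monotonicity in $N$ follow from Lemma 9.

Put $e=e(N,D)>n$ and $D'=10ND$, and suppose that $e(2N,D')=e$. Then
$$e(M,D)=e(M,D')=e\qquad\text{for all }N\le M\le2N .$$
For a generic tuple $\pi$ whose length $M$ is in this range, define a *hull* for $\pi$ to be an irreducible variety $Y$ of dimension $e$ with $\pi X\subset Y\subset W_{D'}(\pi)$.

*Step 1: properties of hulls.* Hulls exist by assumption. Each is an irreducible component of $W_D(\pi)$, since $W_{D'}(\pi)\subset W_D(\pi)$ and $e(M,D)=e$. Each also satisfies $I_{D'}(Y)=I_{D'}(\pi X)$. We use three further properties.

1. If $M\in\{N,N+1\}$, the hull is unique, by Lemma 7(b) and $D'\ge8(N+1)D$. We denote it by $Y(\pi)$. It depends only on the set $\pi X$.
2. Forgetting coordinates, while keeping at least $N$, maps a hull birationally onto a hull, by Lemma 9.
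3. If $T$ is invertible and both $\pi$ and $T\pi$ are generic, then $T$ maps hulls for $\pi$ to hulls for $T\pi$.

*Step 2: linear forms become functions on a hull.* Fix a generic $N$-tuple $\pi$, and let $Y=Y(\pi)$. If $(\pi,y)$ is generic, properties 1 and 2 show that $Y(\pi,y)$ is the closed graph of a rational function $\hat y$ on $Y$. If $(\pi,y_1,\dots,y_r)$ is generic with $r\le N$, the same properties show that any hull for it is the closed graph of $(\hat y_1,\dots,\hat y_r)$. Property 3 then gives
$$\widehat{cy}=c\hat y,\qquad\qquad\widehat{y+cy'}=\hat y+c\hat y'. \tag{2}$$
The first identity holds when $(\pi,y)$ and $(\pi,cy)$ are generic. The second holds when $(\pi,y,y')$ and $(\pi,y+cy',y')$ are generic.

*Step 3: lifting the hull to $V_{\mathbb C}$.* Choose a basis $y_1,\dots,y_p$ of $V_{\mathbb C}^*$ such that $(\pi,y_1,\dots,y_p)$ is generic. Define a rational map $\varphi$ from $Y$ to $V_{\mathbb C}$ by $y_i\circ\varphi=\hat y_i$. Let $Z$ be the closure of its image, which is irreducible of dimension at most $e$. Let $\Bbbk'\supset\Bbbk$ be any countable field over which $\pi$, the $y_i$ and $Z$ are defined.

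Suppose that the form $y$ is generic over $\Bbbk'$, and write $y=\sum_ic_iy_i$. The $c_i$ are algebraically independent over $\Bbbk'$. Consequently, the coefficients of $(\pi,y_1,\dots,y_p)$ remain algebraically independent over $\Bbbk(c_1,\dots,c_p)$. We may therefore apply (2) successively to the partial sums of $\sum_ic_iy_i$, which gives $\hat y=y\circ\varphi$.

Now let $\pi'$ be an $N$-tuple that is generic over $\Bbbk'$. Then $(\pi,\pi')$ is generic, and by Step 2 its hull is the closed graph of $\pi'\circ\varphi$. Projecting onto the last $N$ coordinates gives
$$\pi'Z=Y(\pi')\supset\pi'X. \tag{3}$$
By (F3), we obtain $\dim Z=e$, $X\subset Z$ and $\deg Z=\deg Y(\pi')$.

*Step 4: the lift is invariant.* Let $g\in G$. Enlarge $\Bbbk'$ to contain the matrix entries of $g$ on $V_{\mathbb C}$, and take $\pi'$ generic over $\Bbbk'$. Then $\pi'\circ g$ is also generic over $\Bbbk'$, and $(\pi'\circ g)X=\pi'X$. By property 1 and (3),
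$$\pi'(gZ)=Y(\pi'\circ g)=Y(\pi')=\pi'Z .$$
Thus $gZ=Z$, by (F3).

*Step 5: the lift has too small a degree.* Applying Lemma 7(a) to $Y(\pi')$ and (F4) to $\pi'X$, we get
$$\frac12\deg Z\binom{D'+e}{e}<h_{Y(\pi')}(D')=h_{\pi'X}(D')\le\delta\binom{D'+n}{n}.$$
Since $n<e\le5$ and $D'\ge600L$, this yields
$$\delta>\tfrac12(D'/5)^{e-n}\deg Z\ge(60L)^{e-n}\deg Z,$$
which contradicts Proposition 3. ∎

### B.3 Proof of Theorem 1 (complete order)

The lower bound is Proposition 2, proved in Section B.4.

**Rotations.** Let $K=SO(3)$, and set $D=72{,}000\,L$ and $m=8\cdot24\cdot D$. Suppose that $v\equiv_{2m}w$, and let $X=Gv$ and $X'=Gw$. For any complex polynomial $P$ of degree at most $m$, the function $x\mapsto\int_K|P(gx)|^2dg$ is an invariant polynomial on $V$ of degree at most $2m$. Hence $I_m(X)=I_m(X')$.

The linear equations show that $v$ and $w$ vanish in the same degrees $\ell$. If only $\ell=0$ occurs, then $v=M_1(v)=M_1(w)=w$. Otherwise, we discard the degrees that do not occur and decrease $L$, $D$ and $m$ accordingly, so that both vectors have a non-zero component of degree $L\ge1$.

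The dimension of $Gx$ is the rank of the map $\xi\mapsto\xi x$ on the Lie algebra of $G$. This rank is at most $2$ exactly when certain cubic minors vanish at $x$. So $X$ and $X'$ have the same dimension $n$.

Choose $\Bbbk$ so that both orbits are defined over it. Since $e(6,10L)\le2n-1\le n+2$, Proposition 4 gives
$$e(12,600L)\le n+1\qquad\text{and then}\qquad e(24,D)=n,$$
for each of the two orbits. Let $\pi$ be a generic $24$-tuple. The set $W_D(\pi)$ is the same for $X$ and $X'$, and both $\pi X$ and $\pi X'$ are $n$-dimensional components of it. Moreover, $I_m(\pi X)=I_m(\pi X')$.

Lemma 7(b) gives $\pi X=\pi X'$, and (F3) gives $X=X'$. All invariants therefore agree at $v$ and $w$, so $w\in SO(3)v$ by (F5). We have shown that $\nu_{SO(3)}(L)\le 2m<3\cdot10^7L$.

**Reflections.** Let $K=O(3)$, let $\iota$ be the action of $-\mathrm{Id}$ on $V$, and suppose that $w\notin Kv$. By the previous case, $SO(3)$-invariants of degree at most $3\cdot10^7L$ separate $w$ from each of $v$ and $\iota v$. A general linear combination $P$ of them satisfies $P(w)\notin\{P(v),P(\iota v)\}$. The polynomial
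$$x\mapsto\big(P(x)-P(w)\big)\big(P(\iota x)-P(w)\big)$$
is $O(3)$-invariant and has degree less than $10^8L$. It vanishes at $w$ but not at $v$. ∎

### B.4 Proof of Proposition 2 (degenerate pair)

For coprime integers $a>b\ge1$, let $\rho_{\alpha,\beta}$ be the probability measure on the unit circle of the horizontal plane with density
$$\frac1{2\pi}\Big(1+\frac12\cos(a\theta+\alpha)+\frac12\cos(b\theta+\beta)\Big). \tag{4}$$
Average $\rho_{\alpha,\beta}^{\otimes k}$ over rotations about the vertical axis. The Fourier coefficient of the result at $(j_1,\dots,j_k)$ is $\prod_i\hat\rho_{\alpha,\beta}(j_i)$ if $\sum_i j_i=0$, and is zero otherwise.

A non-zero coefficient depends on the phases only through a factor $e^{i(p\alpha+q\beta)}$, where $pa+qb=0$ and $|p|+|q|\le k$. If $k<a+b$, then $p=q=0$. Averaging further over $K$, we conclude that
$$\int_K(g\rho_{\alpha,\beta})^{\otimes k}dg\quad\text{does not depend on }(\alpha,\beta)\text{ when }k<a+b. \tag{5}$$

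Take $(a,b)=(L,L-1)$, $\rho=\rho_{0,0}$ and $\rho'=\rho_{0,\pi/L}$. By (5), $A_L(\rho)\equiv_{2L-2}A_L(\rho')$.

Suppose that $A_L(\rho')=A_L(g\rho)$ for some $g\in O(3)$. The second moments show that $g$ preserves the horizontal plane. Since the density of $\rho$ is even, the density of $g\rho$ is a translate of it, by some angle $\theta_0$. Moments of degree at most $L$ determine the Fourier coefficients up to frequency $L$. Hence
$$L\theta_0\equiv0\qquad\text{and}\qquad(L-1)\theta_0\equiv\pi/L\pmod{2\pi}.$$
Multiplying the second relation by $L$ gives $0\equiv\pi$, a contradiction. ∎

### B.5 Proof of Theorem 5 (approximation rates)

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Non-linear upper bound.** Let $L=\lfloor10^{-8}\nu\rfloor$. Since $d\le2$, we may assume $L\ge2$. Let $\Phi(\rho)$ list the values at $A_L(\rho)$ of a basis of the $O(3)$-invariant polynomials of degree at most $\nu$. Each coordinate of $\Phi$ is a linear model of order $\nu$.

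If $\Phi(\rho)=\Phi(\rho')$, Theorem 1 gives $g$ such that $\rho$ and $g\rho'$ integrate all polynomials of degree at most $L$ equally. By Jackson's theorem (Newman & Shapiro, 1964), every $1$-Lipschitz function on $B$ is uniformly within $C/L$ of such a polynomial. Kantorovich duality then gives $d(\rho,\rho')\le\varepsilon$, where $\varepsilon=2C/L$.

By compactness of $\mathcal P$, there is $\eta>0$ such that $\|\Phi(\rho)-\Phi(\rho')\|<\eta$ implies $d(\rho,\rho')\le2\varepsilon$. Given a $1$-Lipschitz target $F$, define the continuous readout
$$\psi(z)=\min_{\rho'\in\mathcal P}\Big\{F(\rho')+\frac2\eta\|z-\Phi(\rho')\|\Big\}.$$
Taking $\rho'=\rho$ gives $\psi(\Phi(\rho))\le F(\rho)$. Treating the cases $\|\Phi(\rho)-\Phi(\rho')\|<\eta$ and $\|\Phi(\rho)-\Phi(\rho')\|\ge\eta$ separately gives $\psi(\Phi(\rho))\ge F(\rho)-2\varepsilon$.

**Non-linear lower bound.** The error is non-increasing in $\nu$, so assume $\nu\ge2$. In (4), take $(a,b)=(\nu,1)$, $\rho=\rho_{0,0}$ and $\rho'=\rho_{\pi,0}$. By (5), every model of order $\nu$ takes the same value on $\rho$ and $\rho'$.

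Let $g\in O(3)$ and $\varepsilon=\mathsf W_1(\rho,g\rho')$. Both $\rho$ and $\rho'$ have mean $x_0/4$, where $x_0$ is the point $\theta=0$. Hence $\|gx_0-x_0\|\le4\varepsilon$, and the angle between $x_0$ and $gx_0$ is at most $2\pi\varepsilon$.

On the unit sphere, let $u(x)=\nu^{-1}\cos(\nu\angle(x,x_0))$. This function is $(\pi/2)$-Lipschitz, and $|u(gx)-u(x)|\le2\pi\varepsilon$. Its integrals against $\rho$ and $\rho'$ are $1/(4\nu)$ and $-1/(4\nu)$. Therefore
$$\frac1{2\nu}\le\Big|\int u\,d(\rho-g\rho')\Big|+\Big|\int u\,d(g\rho'-\rho')\Big|\le\frac{5\pi}2\varepsilon .$$
So $d(\rho,\rho')\ge1/(5\pi\nu)$, and the target $F=d(\cdot,\rho)$ forces an error of at least $1/(10\pi\nu)$.

**Linear upper bound.** Take $u(x_1,\dots,x_\nu)=F(\hat\rho)$, where $\hat\rho$ is the empirical measure of the $x_i$. The error is at most $\mathbb E\,\mathsf W_1(\rho,\hat\rho)$ for independent $x_i\sim\rho$, and this is at most $C\nu^{-1/3}$ (Dudley, 1969).

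**Linear lower bound.** Let $J=A\nu$ for a large even constant $A$. Choose $J$ points of $B$ at mutual distance at least $r=cJ^{-1/3}$. By the Gilbert–Varshamov bound, there are at least $\exp(cJ)$ subsets of $J/2$ points with $|S\setminus S'|\ge J/16$ for any two of them. The uniform measures on these subsets are $r/8$-separated in $\mathsf W_1$.

Partition $O(3)$ into at most $CJ$ cells of diameter at most $r/32$ in operator norm. Given a member $\rho$ of the family and a cell, at most one member is within $r/32$ of some $g\rho$ with $g$ in that cell. A greedy selection thus gives a subfamily $\mathcal Q$ of size at least $\exp(cJ)/(CJ)$ that is $r/32$-separated for $d$.

On measures supported on the $J$ points, a linear model is a polynomial of degree $\nu$ in the weights. Such polynomials span a space of dimension at most $\binom{J+\nu}{\nu}\le(3(A+1))^\nu$. For $A$ large enough, this is less than $|\mathcal Q|$ for every $\nu\ge1$. So there is a non-zero $\lambda\in\mathbb R^{\mathcal Q}$ with $\sum_\rho\lambda_\rho\hat F(\rho)=0$ for every linear model $\hat F$.

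Set $F(\rho)=(r/64)\operatorname{sign}\lambda_\rho$ on $\mathcal Q$, and extend it to a $1$-Lipschitz function for $d$. Then
$$\sum_\rho\lambda_\rho\big(F(\rho)-\hat F(\rho)\big)=\frac r{64}\|\lambda\|_1,$$
so every linear model has error at least $r/64\ge c\nu^{-1/3}$. ∎

### B.6 Proof of Corollary 6 (sample complexity)

We follow the moment arguments of Bandeira et al. (2020; 2023).

Let $\nu=10^8L$, and let $P$ be an invariant polynomial of degree at most $\nu$. The polynomial $\exp(-\sigma^2\nabla^2/2)P$, evaluated at $y_i$, has mean $P(v)$ and variance $O(\sigma^{2\nu})$, uniformly in $\|v\|\le1$. So $O(\sigma^{2\nu})$ samples estimate a basis of these invariants to any fixed precision, with probability at least $0.9$. Let $\hat v$ be the best fit to these estimates in the unit ball. By Theorem 1 and compactness, a precision that depends only on $V$ and $\varepsilon$ ensures $\min_g\|\hat v-gv\|\le\varepsilon$.

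For the lower bound, take the two vectors of Proposition 2, subtract their common mean $M_1$, and rescale them by a common factor to lie in the unit ball. Call them $v$ and $w$. They satisfy $v\equiv_{2L-2}w$ and have distinct orbits. Let $\varepsilon$ be less than half the distance between these orbits.

Let $p_v$, $p_w$ and $p_0$ be the densities of one observation for the signals $v$, $w$ and $0$. Since $M_1(w)=0$, Jensen's inequality gives $p_w\ge p_0/2$. A Gaussian integral gives $\int p_vp_w/p_0=\mathbb E\exp(\langle gv,g'w\rangle/\sigma^2)$ for independent uniform $g,g'$, and likewise for the pairs $(v,v)$ and $(w,w)$. Expanding the exponential,
$$\chi^2(p_v\,\|\,p_w)\le2\sum_{k\ge2L-1}\frac{\|M_k(v)-M_k(w)\|^2}{k!\,\sigma^{2k}}=O\big(\sigma^{-(4L-2)}\big).$$
Testing $v$ against $w$ with error at most $0.1$ therefore requires $\Omega(\sigma^{4L-2})$ samples, and an $\varepsilon$-accurate estimator provides such a test. ∎
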